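# A Short Proof of Familywise Error Control for Family-Based Graphical Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confirmatory clinical trials often test ordered families of hypotheses, with each family passing its unused significance level to later ones. Qiu, Yu and Guo describe such strategies by weighted directed graphs. They derive strong control of the familywise error rate (FWER) from a two-layer calculation and an induction on the number of layers. We give a direct proof that needs neither. Each family is assigned the highest level it can receive before a true null hypothesis has been rejected. These constants satisfy one inequality per family, and the sum of the inequalities is the theorem. For error-rate bounds proportional to the level, which include all bounds used by those authors, we obtain the full result with no further assumption. If the bounds may depend arbitrarily on the level, the original statement is false. Our proof covers that setting under one extra condition on the intermediate layers, which we show to be sharp.

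**KEY WORDS:** Error rate function, familywise error rate, first false rejection, gatekeeping, graphical procedure.

## 1 Introduction

The objectives of a clinical trial are usually ranked, and the corresponding hypotheses are tested family by family. The level available to a later family depends on earlier results. Validity of each test at a fixed level is therefore not enough to control the overall FWER.

For Bonferroni parallel gatekeeping, Guilbaud (2007) gave direct proofs of error control. Dmitrienko, Tamhane and Wiens (2008) treated a chain of families with general local procedures, introducing the *error rate function* to measure how much level a family consumes. Bretz et al. (2009) and Burman et al. (2009) described transfers between individual hypotheses by graphs, and Kordzakhia and Dmitrienko (2013) took families as the vertices.

Qiu, Yu and Guo (2026), henceforth QYG, combined error rate functions with an arbitrary layered graph of families. Their main result, Theorem 2.2, asserts strong FWER control. Theirs is the only proof we know of at this generality. It first settles a two-layer case and then removes one layer at a time, applying the induction hypothesis at the updated levels. These levels are random, so the last step requires a justification that is not given (Remark 3.1).

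Replacing random levels by constants is an established idea. It appears in the two-layer proof of QYG, and it underlies the sequential rejection principle of Goeman and Solari (2010), which compares a procedure, by induction, with the case in which exactly the false hypotheses have been rejected. Qiu, Guo and Sarkar (2026) use deterministic bounds on the levels for graphs of Bonferroni families with retesting. Yu and Guo (2026) argue through the first false rejection for truncated Holm gatekeeping in two stages, and also give a multistage extension.

This paper borrows both devices, the constant levels and the first false rejection. What we add is the choice of constants, namely maxima over the outcomes with no earlier error. They dominate the random levels by definition, so nothing has to be propagated through the graph. The whole proof is a union bound and a sum, and it uses no external result.

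The proof also exposes a point about the statement. QYG write the error-rate bound without displaying the level, and every bound they use is proportional to the level. For such bounds we prove their theorem as stated, for every layered graph and under arbitrary dependence between families. For unrestricted bounds, their statement holds with two layers or with independent layers, but can fail with three dependent layers. Condition 1.6 below is the missing hypothesis.

Section 1.1 explains the idea and Section 1.2 fixes notation. Section 2 states the results, Section 3 shows why Condition 1.6 is needed, and Section 4 concludes. The proofs are in the Appendix, where the main theorem occupies only A.1.

### 1.1 Heuristics

Take a chain of three families, each with one true and one false null hypothesis. The first starts with level $\alpha$ and the others with zero. The first two use the Bonferroni procedure and the third uses the Holm procedure.

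As long as no true null is rejected, a Bonferroni family passes on at most half of its level. The three levels are then at most $\alpha$, $\alpha/2$ and $\alpha/4$. At these fixed levels the error probabilities are at most $\alpha/2$, $\alpha/4$ and $\alpha/4$, which add up to $\alpha$.

The same accounting works on any graph. Before the first error, a family can pass on at most its highest level minus its error rate at that level. When we sum over families, the highest levels cancel and only the error rates remain.

### 1.2 Basic Notation and Framework

Fix $\alpha\in(0,1)$. The hypotheses form finite families $F_1,\ldots,F_m$, grouped into layers $L_1,\ldots,L_n$. We number the families layer by layer, in any order within a layer. An *error* is the rejection of a true null hypothesis, and the FWER is the probability of at least one error. Control is *strong* if it holds for every distribution in the model, whichever hypotheses are true.

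Conditions 1.1–1.5 are those of QYG, written with one index per family.

**The graph.** Family $F_j$ has initial level $\alpha_j$, and the edge from $F_i$ to $F_j$ has weight $g_{ij}$.

**Condition 1.1** (Allocation). $\alpha_j\ge 0$ for all $j$, and $\sum_j\alpha_j\le\alpha$.

**Condition 1.2** (Transition coefficients). $g_{ij}\ge0$ and $\sum_j g_{ij}\le 1$. Moreover, $g_{ij}=0$ unless $F_j$ lies in a later layer than $F_i$.

**Local procedures.** For $x\in[0,\alpha]$, let $R_j(x)\subseteq F_j$ be the set rejected by the local procedure of $F_j$ at level $x$. Nothing is rejected at level zero.

**Definition 1.1** (Dmitrienko et al., 2008). The *error rate function* of $F_j$ is

$$e_j(I,x)=\sup\Pr\{R_j(x)\cap I\neq\emptyset\},\qquad I\subseteq F_j,$$

where the supremum is over the distributions under which all hypotheses in $I$ are true.

The design specifies a nonrandom upper bound $e_j^*(I,x)\ge e_j(I,x)$. As is implicit in QYG, we take $e_j^*(I,x)\le x$, so that the unused part of a level is never negative.

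**Condition 1.3** (FWER control). $e_j(I,x)\le x$.

**Condition 1.4** (Monotonicity). If $I\subseteq J$, then $e_j^*(I,x)\le e_j^*(J,x)$.

**Condition 1.5** ($\alpha$-consistency). If $x\le y$, then $R_j(x)\subseteq R_j(y)$.

**Dependence on the level.** A bound is *proportional* if $e_j^*(I,x)=f_j(I)\,x$ with $0\le f_j(I)\le1$. The proof needs only the following consequence of proportionality.

**Condition 1.6** (Unused level). For $I\subseteq F_j$ and $0\le x\le y\le\alpha$,

$$x-e_j^*(I,x)\le y-e_j(I,y).$$

**Example 1.1.** Every proportional bound satisfies Condition 1.6, because

$$x-e_j^*(I,x)=\{1-f_j(I)\}x\le\{1-f_j(I)\}y=y-e_j^*(I,y)\le y-e_j(I,y).$$

The bounds in QYG have $f_j(\emptyset)=0$ and $f_j(I)=\gamma+(1-\gamma)|I|/|F_j|$ for $I\ne\emptyset$. Here $\gamma=0$ for Bonferroni, $0<\gamma<1$ for the truncated procedures, and $\gamma=1$ for the Holm and fixed-sequence procedures. More generally, Condition 1.6 holds whenever $x-e_j^*(I,x)$ or $x-e_j(I,x)$ is nondecreasing in $x$.

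## 2 Methodology

Collecting the transfers that arrive at each family gives the following form of the QYG procedure.

**Algorithm 1 (Family-based graphical procedure)**

*Inputs.* The levels $\alpha_j$, the weights $g_{ij}$, the local procedures $R_j$ and the bounds $e_j^*$.

*Output.* All hypotheses rejected in (S2).

*Steps.* For $j=1,\ldots,m$:

- **(S1)** Compute the level
$$a_j=\alpha_j+\sum_{i<j}g_{ij}u_i.\tag{1}$$
- **(S2)** Reject the hypotheses in $R_j(a_j)$, and put $A_j=F_j\setminus R_j(a_j)$.
- **(S3)** Compute the unused level $u_j=a_j-e_j^*(A_j,a_j)$.

The algorithm is well defined: since $0\le u_i\le a_i$, summing (1) over $j\le k$ gives $\sum_{j\le k}a_j\le\alpha+\sum_{i<k}a_i$, so each new level $a_k$ lies in $[0,\alpha]$.

### 2.1 Two-layer case

With two layers, it does not matter how the bounds depend on the level.

**Theorem 2.1.** *If $n=2$, then under Conditions 1.1–1.5 Algorithm 1 has strong FWER control at level $\alpha$.*

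QYG state this for two families per layer. Here it needs no separate argument, since it is the case of the next theorem with no intermediate layer.

### 2.2 General multi-layer case

**Theorem 2.2.** *Under Conditions 1.1–1.5, Algorithm 1 with proportional bounds has strong FWER control at level $\alpha$. The same holds for arbitrary bounds, provided that the families in $L_2,\ldots,L_{n-1}$ satisfy Condition 1.6.*

Appendix A.1 contains the proof. Replacing its maxima by expectations gives a companion result, proved in Appendix A.2.

**Theorem 2.3.** *Suppose that the local procedures of different layers use mutually independent data. Then Conditions 1.1–1.4 alone give strong FWER control at level $\alpha$.*

**Remark 2.1.** Theorem 2.2 assumes nothing about dependence between families. Dependence within a family matters only through the validity of its local procedure and bound. Hochberg-type procedures, for example, are covered in any model in which their bounds hold.

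## 3 Case Studies

This section shows that Condition 1.6 cannot be dropped. It plays no part in the proof of Theorem 2.2. Both constructions use a chain of three families, one per layer, with $g_{12}=g_{23}=1$. Each of $F_1$ and $F_3$ contains one hypothesis. It is rejected at level $x>0$ when its $p$-value is at most $x$, and the bound is $e^*(I,x)=|I|x$.

**Case 3.1.** Let $\alpha=0.05$, $F_1=\{H_1\}$, $F_2=\{H_2,H_3\}$ and $F_3=\{H_4\}$, with initial levels $\alpha/2$, $\alpha/2$ and $0$. Test $F_2$ by Bonferroni at levels up to $\alpha/2$ and by Holm at higher levels, using the usual bounds

$$e_2^*(I,x)=\begin{cases}|I|\,x/2,& x\le\alpha/2,\\ x\,\mathbf 1\{I\ne\emptyset\},& x>\alpha/2.\end{cases}$$

Holm rejects everything that Bonferroni rejects, so Conditions 1.1–1.5 all hold. Let $H_2$ and $H_4$ be the true nulls. With $U$ uniform on $(0,1)$, take the $p$-values

$$P_1=U/2,\qquad P_2=U,\qquad P_3=0,\qquad P_4=1-U.$$

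Both null $p$-values are uniform.

1. If $U\le\alpha$, then $H_1$ is rejected and $a_2=\alpha$. Holm rejects $H_3$ and then the true null $H_2$.
2. If $U>\alpha$, then $a_2=\alpha/2$. Bonferroni rejects only $H_3$, so $a_3=\alpha/4$. The true null $H_4$ is rejected when $U\ge1-\alpha/4$.

Hence the FWER is $5\alpha/4=0.0625$. $\square$

**Remark 3.1.** Step 2 of Appendix A.2 in QYG identifies the probability of a first error beyond $L_1$ with the FWER of the remaining layers at their updated levels. The induction hypothesis, however, concerns fixed levels. In Case 3.1, the last two families have FWER $\alpha$ when $a_2$ is fixed at $\alpha$, and FWER $\alpha/2$ when it is fixed at $\alpha/2$. When the data choose between these levels, the error probability exceeds both values.

In the usual $p$-value model, every violation of Condition 1.6 can be exploited in this way, subject to a mild requirement on the procedure.

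**Proposition 3.1.** *Consider the model that assumes only $\Pr\{P\le t\}\le t$, $0\le t\le1$, for each true null $p$-value $P$. Let a local procedure based on the $p$-values of a family $F$ satisfy Conditions 1.3–1.5. Suppose that at every positive level it rejects all hypotheses with $p$-value zero. If it violates Condition 1.6, then some three-family chain with $F_2=F$ satisfies Conditions 1.1–1.5 and fails to control the FWER at level $\alpha$.*

The construction is in Appendix A.3.

## 4 Conclusions

Error control for the family-based graphical procedure follows from evaluating each family at the highest level it can reach before an error. The argument treats all families at once. It needs no two-layer base case, no induction on layers and no closed testing representation.

It proves the theorem of QYG for all proportional bounds, and so for all of their procedures. For other bounds it identifies the one additional inequality that is required under arbitrary dependence.

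## Appendix

### A.1 Proof of Theorem 2.2

By Example 1.1, it suffices to prove the second assertion. Fix a distribution, and let $T_j$ be the set of true nulls in $F_j$. Let $C_j$ be the event that no error is made in $F_1,\ldots,F_{j-1}$. If some $C_j$ is empty, discard $F_j,\ldots,F_m$, since the first error cannot occur there.

The level $a_j$ is determined by $A_1,\ldots,A_{j-1}$, so it takes finitely many values. Define the constants

$$b_j=\max_{C_j}a_j,\qquad q_j=e_j(T_j,b_j).$$

**Step 1: The first error.** If the first error occurs in $F_j$, then $C_j$ holds and $a_j\le b_j$. By Condition 1.5, $R_j(b_j)$ then contains a true null. Since $b_j$ is a constant, this has probability at most $q_j$. Thus

$$\mathrm{FWER}\le\sum_j q_j.\tag{2}$$

**Step 2: One inequality per family.** Take an outcome in $C_j$ at which $a_j=b_j$. If $g_{ij}>0$, then $i<j$ and $C_j\subseteq C_i$, so at this outcome $T_i\subseteq A_i$ and $a_i\le b_i$. Conditions 1.4 and 1.6 give

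$$u_i=a_i-e_i^*(A_i,a_i)\le a_i-e_i^*(T_i,a_i)\le b_i-q_i.$$

(The family $F_i$ is not in the last layer. If it is in the first, then $a_i=b_i=\alpha_i$ and the last inequality is just $e_i\le e_i^*$.) Substituting in (1),

$$b_j\le\alpha_j+\sum_i g_{ij}(b_i-q_i).\tag{3}$$

**Step 3: Summation.** By Condition 1.3, $b_i-q_i\ge0$. Summing (3) over $j$ and using Conditions 1.1 and 1.2, we get

$$\sum_j b_j\le\alpha+\sum_i(b_i-q_i).$$

Hence $\sum_i q_i\le\alpha$, and (2) completes the proof. $\square$

### A.2 Proof of Theorem 2.3

Let $D_j$ be the event that no error occurs in the layers preceding that of $F_j$, and now put

$$b_j=\mathbb E[a_j\mathbf 1_{D_j}],\qquad q_j=\mathbb E[e_j(T_j,a_j)\mathbf 1_{D_j}].$$

The earlier layers determine $a_j$ and $D_j$, and are independent of the data used for $F_j$. Conditioning on them shows that $D_j$ and an error in $F_j$ occur together with probability at most $q_j$. This gives (2).

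If $g_{ij}>0$, then $D_j\subseteq D_i$, and $T_i\subseteq A_i$ on $D_j$. By Conditions 1.3 and 1.4 and $e_i\le e_i^*$,

$$u_i\mathbf 1_{D_j}\le\{a_i-e_i(T_i,a_i)\}\mathbf 1_{D_i}.$$

Multiplying (1) by $\mathbf 1_{D_j}$ and taking expectations gives (3). Step 3 of A.1 applies unchanged. $\square$

### A.3 Proof of Proposition 3.1

Write $R$, $e$ and $e^*$ for the procedure, error rate function and bound of $F$. Choose $I\subseteq F$ and $x\le y$ with

$$r:=x-e^*(I,x)>y-e(I,y).$$

The right side is nonnegative, so $r>0$ and $x>0$. Since $e\le e^*$, we also have $x<y$. By Definition 1.1, there is a distribution with all hypotheses in $I$ true under which the event $E=\{R(y)\cap I\ne\emptyset\}$ has probability $q>y-r$.

Keep the $p$-values of $F$ unchanged on $E$. Off $E$, set those in $I$ to one and the others to zero. The $p$-values in $I$ have not decreased, so they remain valid. Declare the hypotheses in $F\setminus I$ false.

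Give $F_1$ a false null whose $p$-value is zero on $E$ and one off $E$. Give $F_3$ a true null whose $p$-value is $1-qV$ on $E$ and $(1-q)V$ off $E$, where $V$ is an independent uniform variable on $(0,1)$. This $p$-value is uniform. Take the initial levels $y-x$, $x$ and $\alpha-y$.

On $E$, we have $a_2=y$, and an error occurs in $F_2$. Off $E$, we have $a_2=x$ and $A_2\subseteq I$. Condition 1.4 then gives $u_2\ge r$, so $a_3\ge\alpha-y+r$. Therefore

$$\mathrm{FWER}\ge q+\min\{\alpha-y+r,\;1-q\}=\min\{\alpha+q+r-y,\;1\}>\alpha.\qquad\square$$
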